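\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\hT}{\widehat{T}}
\newcommand{\hV}{\widehat{V}}
\newcommand{\bV}{\overline{V}}
\newcommand{\lT}{\underline{T}}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}

\title{\textbf{Exponential Probability Weighting}\\[2mm]
\large Exact Finite-Sample Inference for Population Totals and Average Causal Effects Under Arbitrarily Limited Overlap}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
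\noindent
The normal confidence bound for an inverse probability weighted estimate can fail badly when a few units carry most of the weight. I construct a replacement, ``Exponential Probability Weighting'' (EPW), that is valid at every sample size and confidence level for arbitrary nonnegative outcomes. It covers independent selection with known and arbitrarily small probabilities, any number of strata with unknown probabilities, and any number of independent samples. For binary outcomes, it reproduces the exact binomial and hypergeometric tests. Under mild conditions, it agrees to first order with the usual normal bound, including the finite-population correction. One consequence is that replacing each inverse probability weight by a geometric random variable with the same mean gives a valid $p$-value after one unit is left out, although not before. Another is a finite-sample confidence interval for any average contrast of multivalued treatments with bounded outcomes in fine strata. That interval needs no overlap, no normality, no knowledge of the propensity scores, and no further restriction on effect heterogeneity.
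\end{abstract}

\section{Introduction}

The estimator of Horvitz and Thompson (1952) is unbiased however small the selection probabilities are. The confidence interval usually attached to it has no such guarantee. Basu (1971) showed how erratic Inverse Probability Weighting (IPW) can be, and its limit distribution under limited overlap need not be normal.\footnote{See Khan and Tamer (2010) and Ma and Wang (2020).} Concentration inequalities restore validity, but they remain conservative even when the normal approximation is excellent.

Karapakula (2023) studies this problem in fine strata with unknown propensity scores. That paper constructs unbiased set-estimators and asks for finite-sample tests of ``weak'' null hypotheses, which specify only an average effect. Its tests take a worst case over a set of propensity scores and over bounded unit-level deviations from the average effect. The resulting allowance for heterogeneity does not vanish as the sample grows. Rothe (2017) and Armstrong and Koles\'ar (2021) obtain finite-sample intervals by assuming normal errors. The question left open is whether a single distribution-free procedure can be exact\footnote{I call a procedure exact if its error probability is at most the nominal level in every finite sample.} under any amount of overlap and yet cost nothing asymptotically.

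I give such a procedure. Suppose, as a device, that the chance of missing a unit with outcome $y$ is multiplied by $e^{-\lambda y}$. Then the likelihood of $\lambda$ depends on the missing outcomes only through their sum, so a weak null hypothesis determines it completely. The main result, Theorem \ref{thm:main}, says that the flat-prior posterior probability of $\{\lambda<0\}$ is a valid $p$-value once a single unit is left out. One unit suffices for the entire sample, whatever the number of strata. Theorem \ref{thm:normal} shows that the resulting bound is asymptotically the textbook bound.

The closest earlier work concerns the test of Gaffke (2005) for the common mean of independent nonnegative variables. Vlassis and Thomas (2026) proved its validity, and Ming et al.\ (2026) established its efficiency for bounded means.\footnote{Romano and Wolf (2000) had earlier combined exactness and efficiency for bounded i.i.d.\ data by a different method.} A recent preprint (arXiv:2612.27913) transfers that test to simple random sampling of $k$ out of $N$ units. It needs a correction involving the factor $(N-k+1)/N$, and it reports that its advantage does not extend uniformly to larger sampling fractions. Other finite-sample methods use concentration or betting inequalities,\footnote{See Waudby-Smith and Ramdas (2024), Spertus and Stark (2022) for strata, and Sandoval et al.\ (2026), who attain the optimal order in the treatment probability.} or they treat particular outcomes, designs, or hypotheses.\footnote{See Rigdon and Hudgens (2015), Caughey et al.\ (2021), and Sudijono et al.\ (2026). Lee and Weidner (2021) give bounds that hold in expectation without overlap.} I am not aware of an earlier bound for general nonnegative outcomes that is both exact and first-order equal to the normal bound under unequal-probability or stratified selection.

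The proof does not use the validity of Gaffke's test. Its central step is a form of the Margulis--Russo formula for increasing events (Margulis, 1974; Russo, 1981).\footnote{Several other ingredients have precedents. Flat priors are exactly calibrated in location models (Pitman, 1939), and Fisher's exact test is a posterior probability (Altham, 1969). The products used below are relatives of dual likelihood (Mykland, 1995) and of betting wealth. Two-point reductions and monotone chains also appear in the proof of Vlassis and Thomas (2026).}

Section \ref{sec:setup} describes the setup. Section \ref{sec:simple} motivates the method when the probabilities are known. Section \ref{sec:epw} proves the general results, and Section \ref{sec:causal} applies them to causal effects and states what remains unresolved.

\section{Observational Setup and Parameters of Interest}\label{sec:setup}

Every causal problem in Section \ref{sec:causal} reduces to bounding a total from below in the following scheme.

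\begin{definition}[Blocks and Their Total]
The data consist of finitely many independent blocks. Each block $b$ has a total $T_b$ and is of one of three types.
\begin{enumerate}
\item[(K)] A known-probability block is one unit with a fixed value $y$, which is observed with known probability $\pi\in(0,1)$. Here $T_b=y$.
\item[(S)] A stratum has $N$ units with fixed values. A simple random sample of $k$ of them is observed, where $0\le k<N$. Here $T_b$ is the sum of all $N$ values, and $m\equiv N-k$.
\item[(C)] A cell has $k\ge0$ independent observed random variables with a common finite mean $T_b\ge 0$. They need not be identically distributed.
\end{enumerate}
The parameter of interest is $T=\sum_bT_b$. The set of observed units is $S$, and $S_b$ is its part in block $b$.
\end{definition}

Fully observed strata and units selected with certainty contribute known amounts and can be set aside.

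\begin{assumption}[One-Sided Bound]\label{as:bound}
Values in strata and cells are nonnegative. For a known $H\in(0,\infty]$, each block of type (K) satisfies $y\ge \log(1-\pi)/H$.
\end{assumption}

The leading case is $H=\infty$, in which all values are nonnegative. A finite $H$ accommodates regression residuals. Some bound is needed (Bahadur and Savage, 1956), but I impose no upper bound on the values and no lower bound on $\pi$ or $k$.

\begin{definition}[Conventional Statistics]
Let $\bar y$ and $s^2$ be the sample mean and sample variance in a block, with $s^2=0$ if $k=1$. For a block with an observed unit, define
\[
\begin{array}{c|ccc}
 & \text{(K)} & \text{(S)} & \text{(C)}\\ \hline
\hT_b & y/\pi & N\bar y & \bar y\\
\hV_b & y^2(1-\pi)/\pi^2 & Nm\,s^2/k & s^2/k\\
\omega_b & |y|/\pi & N\max_{j\in S_b}y_j/k & \max_{j\in S_b}y_j/k
\end{array}
\]
Let $\bV_b$ be $\hV_b$ with $s^2$ replaced by $\sum_{j\in S_b}y_j^2/\max\{k-1,1\}$, so that $\bV_b=\hV_b$ for type (K). All four quantities are zero if $S_b$ is empty. Let $\hT$, $\hV$, and $\bV$ be the sums over blocks, and let $\omega=\max_b\omega_b$.
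\end{definition}

Thus $\hT$ is the usual weighted estimator, $\hV$ is its usual variance estimator, and $\omega$ is the largest weighted observation. The normal bound is $\hT-z_{1-\alpha}\hV^{1/2}$.

\section{Exponential Alternatives to Inverse Probability Weighting}\label{sec:simple}

Suppose for now that all blocks have type (K) and $H=\infty$. Applying IPW to $e^{\lambda y_j}-1$ in place of $y_j$ and multiplying over units gives
\begin{equation}\label{eq:MK}
M(\lambda)=\prod_{j\in S}\Big(1+\frac{e^{\lambda y_j}-1}{\pi_j}\Big)_+ .
\end{equation}
For $\lambda\ge0$, this is an unbiased estimator of $e^{\lambda T}$. Moreover, $e^{-\lambda T}M(\lambda)$ is the likelihood ratio, against the true design, of a design that misses unit $j$ with probability $(1-\pi_j)e^{-\lambda y_j}$. If a hypothesized total $t$ is too small, the observed units look as though they were selected for their size. The function $e^{-\lambda t}M(\lambda)$ then has little of its area to the left of zero. That share of the area will be the test statistic.

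There is a second reading of (\ref{eq:MK}). Let $G_j$ be independent geometric variables on $\{1,2,\dots\}$ with means $1/\pi_j$, and let $\Prb_G$ denote probability over them with the data held fixed. Then $1/M$ is the Laplace transform of $\sum_{j\in S}G_jy_j$, which has mean $\hT$ and variance $\hV$. This is an analogue of the finite-population Bayesian bootstrap (Lo, 1988). It suggests the $p$-value $\Prb_G\{\sum_{j\in S}G_jy_j\le t\}$, which is not valid as it stands.

\begin{example}[Uncorrected Geometric Weights Are Invalid at Every Level]\label{ex:geo}
Take two units with $y_1=3/2$, $y_2=1$, $\pi_1=\alpha$, and $\pi_2=1-\sqrt{1-\alpha}$. At $t=T=5/2$, the suggested $p$-value is $\Prb\{G_1=1\}=\alpha$ if $S=\{1\}$. It is $\Prb\{G_2\le2\}=\alpha$ if $S=\{2\}$, and it is $\pi_1\pi_2$ if $S=\{1,2\}$. The test therefore rejects with probability $1-(1-\alpha)^{3/2}>\alpha$.
\end{example}

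The next section shows that leaving out one unit makes both proposals exact.

\section{Exponential Probability Weighting for Finite-Sample Inference}\label{sec:epw}

\subsection{The Main Inequality}

\begin{definition}[EPW: Exponential Probability Weighting]
Let $M(\lambda)=\prod_bM_b(\lambda)$ for $\lambda\in\mathbb R$, where
\[
M_b(\lambda)=\E_\Pi\prod_{j\in S_b}\Big(1+\frac{e^{\lambda y_j}-1}{\Pi}\Big)_+ \ \text{ for (K), (S)},\qquad
M_b(\lambda)=\E_\Gamma\prod_{j\in S_b}\Big(1+\frac{\lambda y_j}{\Gamma}\Big)_+ \ \text{ for (C)}.
\]
Here $\Pi=\pi$ for (K), $\Pi\sim\mathrm{Beta}(k+1,m)$ for (S), and $\Gamma\sim\mathrm{Gamma}(k+1,1)$.

For $i\in S$, define $M^{(i)}=\prod_bM_b^{(i)}$ in the same way with two changes. Unit $i$ is counted as unobserved, so that $(k,m)$ becomes $(k-1,m+1)$ in its block. Its factor is replaced by the indicator that this factor is positive. Set $M^{(0)}=M$.
\end{definition}

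In a stratum with $k\ge1$, $\E[1/\Pi]=N/k$. This is the stable reciprocal weight that Karapakula (2023) gives to an observed unit.

\begin{definition}[EPW $p$-Value Function and Confidence Bound]
For $t\in\mathbb R$ and $i\in S\cup\{0\}$, let
\[
I_i^-=\int_{-\infty}^0e^{-\lambda t}M^{(i)}(\lambda)\,d\lambda,\qquad
I_i^+=\int_0^He^{-\lambda t}M^{(i)}(\lambda)\,d\lambda,\qquad
B_i(t)=\frac{I_i^-}{I_i^-+I_i^+},
\]
with $B_i=1$ if $I_i^-=\infty$ and $B_i=0$ if $I_i^-<I_i^+=\infty$. Define
\[
p(t)=\max_{i\in S\cup\{0\}}B_i(t),\qquad \lT_\alpha=\inf\{t:p(t)>\alpha\}.
\]
\end{definition}

The function $p$ is nondecreasing, because $I_i^-$ rises and $I_i^+$ falls with $t$. The substitution $a=-\log(1-\Pi)$ or $a=\Gamma$ gives, up to positive factors free of $\lambda$,
\begin{align}
e^{-\lambda T_b}M_b(\lambda)&\propto\int_0^\infty\prod_{j\in b\setminus S_b}e^{-(a+\lambda y_j)}\prod_{j\in S_b}\big(1-e^{-(a+\lambda y_j)}\big)_+\,da &&\text{for (S)},\label{eq:S}\\
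e^{-\lambda T_b}M_b(\lambda)&\propto\int_0^\infty e^{-(a+\lambda T_b)}\prod_{j\in S_b}(a+\lambda y_j)_+\,da &&\text{for (C)}.\label{eq:C}
\end{align}
For (K), use the integrand of (\ref{eq:S}) at $a=-\log(1-\pi)$. For $M_b^{(i)}$ with $i\in S_b$, remove $i$ from $S_b$ and insert $\I\{a+\lambda y_i>0\}$. All these integrands are log-concave in $(a,\lambda)$. Marginals of log-concave functions are log-concave (Pr\'ekopa, 1973), so every $M^{(i)}$ is log-concave. Also $M^{(i)}(0)=1$.

\begin{theorem}[Finite-Sample Validity of EPW]\label{thm:main}
Under Assumption \ref{as:bound}, $\Prb\{p(T)\le\alpha\}\le\alpha$ for every $\alpha\in(0,1)$. Consequently, $\Prb\{\lT_\alpha\le T\}\ge1-\alpha$.
\end{theorem}

\begin{proof}
A law on $[0,\infty)$ with mean $\mu$ is a mixture of laws on $[0,\infty)$ that have mean $\mu$ and at most two support points. By conditioning on the mixing variables, I may assume that each variable in a cell is constant or two-valued. The data then take finitely many values, which I call states. An \emph{upward move} is any one of the following changes of state:
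\begin{itemize}
\item a unit of type (K) with $y>0$ becomes observed, or one with $y<0$ becomes unobserved;
\item an observed unit in a stratum is exchanged for an unobserved unit with a larger value;
\item a variable in a cell switches from its lower value to its higher value.
\end{itemize}
Let $A$ be the set of states with $p(T)\le\alpha$.

\medskip\noindent\emph{Step 1: Upward moves cannot leave $A$.}
Each factor of $M^{(i)}$, including the indicator, equals one when its value $y$ is zero. It is nondecreasing in $y$ for $\lambda>0$ and nonincreasing in $y$ for $\lambda<0$. An unobserved unit of type (K) acts like an observed unit with value zero, and deleting such a unit returns $M^{(0)}$. Every upward move therefore acts on these formulas by raising one value. At the fixed argument $t=T$, this weakly raises every $I_i^+$ and weakly lowers every $I_i^-$. Hence $p(T)$ does not increase.

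\medskip\noindent\emph{Step 2: A monotone path for each block.}
For nonnegative functions of $\lambda$, write $f\preceq g$ if there is a constant $c>0$ such that
\[
f\le cg\ \text{ on }(-\infty,0)\qquad\text{and}\qquad f\ge cg\ \text{ on }(0,H).
\]
This relation is preserved by products. For each block, I construct a random path of states indexed by $\lambda\in\mathbb R$. The path has the true law at $\lambda=0$. It makes finitely many moves, all upward and almost surely at distinct times. It also has two further properties.
\begin{enumerate}
\item[(i)] For each state $s$, $\ \Prb\{\text{the state at }\lambda\text{ is }s\}\preceq e^{-\lambda T_b}M_b(\lambda;s)$.
\item[(ii)] The time at which a given upward move $s'\to s$ occurs has a defective density $f\preceq e^{-\lambda T_b}M_b^{(i)}(\lambda;s)$. Here $i$ is the unit that is added or raised, and $i=0$ if a negative unit is lost.
\end{enumerate}

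\emph{Type (K).} Let $a=-\log(1-\pi)$, let $E$ be standard exponential, and observe the unit at time $\lambda$ if $E\le a+\lambda y$. The two states have probabilities $(1-e^{-(a+\lambda y)})_+$ and $\min\{1,e^{-(a+\lambda y)}\}$. If $y\ne0$, the time of the move has density $|y|\,e^{-(a+\lambda y)}\I\{a+\lambda y>0\}$. Assumption \ref{as:bound} gives $a+\lambda y>0$ on $(0,H)$, and on all of $(-\infty,H)$ when $y<0$. Properties (i) and (ii) follow.

\emph{Type (S).} Let $E_j$ be independent standard exponentials. At time $\lambda$, observe the $k$ units with the smallest keys $E_j-\lambda y_j$. As $\lambda$ grows, a unit can be displaced only by a unit with a larger value. Put $x_j=a+\lambda y_j$. Integrating over the smallest unobserved key $a$ shows that the state $S_b$ has probability
\[
\sum_{l\notin S_b}\int_{\mathbb R}\I\{x_l>0\}e^{-x_l}\prod_{j\notin S_b\cup\{l\}}\min\{1,e^{-x_j}\}\prod_{j\in S_b}(1-e^{-x_j})_+\,da .
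\]
Now let $y_i>y_l$. The move from $R\cup\{l\}$ to $R\cup\{i\}$ occurs when the keys of $i$ and $l$ meet at some value $a$ with exactly the keys of $R$ below it. The map $(a,\lambda)\mapsto(E_i,E_l)=(x_i,x_l)$ has absolute Jacobian $y_i-y_l$. The time of this move therefore has density
\[
(y_i-y_l)\int_{\mathbb R}\I\{x_i>0,\,x_l>0\}e^{-x_i-x_l}\prod_{j\notin R\cup\{i,l\}}\min\{1,e^{-x_j}\}\prod_{j\in R}(1-e^{-x_j})_+\,da .
\]
Suppose $\lambda<0$. Then $x_l>0$ forces $a>0$, so replacing $\I\{x_l>0\}$ by $\I\{a>0\}$ and each minimum by $e^{-x_j}$ bounds both displays from above. Suppose instead $\lambda>0$. Restricting the integrals to $a>0$, where every $x_j$ is positive, bounds both displays from below by the same expressions. By (\ref{eq:S}), these expressions are constant multiples of $e^{-\lambda T_b}M_b$ and $e^{-\lambda T_b}M_b^{(i)}$.

\emph{Type (C).} Write $\mu=T_b$. Suppose variable $j$ takes the values $l_j<\mu<h_j$ with probabilities $P_j(l_j)$ and $P_j(h_j)$. Let $\Gamma\sim\mathrm{Gamma}(k+1,1)$ and let $U_j$ be uniform on $(0,1)$, all independent. Give variable $j$ its higher value at time $\lambda$ if
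\[
U_j\le P_j(h_j)\{1+\lambda(h_j-\mu)/\Gamma\}.
\]
Constant variables never move. Put $a=\Gamma-\lambda\mu$. Since $P_j$ has mean $\mu$, the conditional probability of a support point $y$ given $\Gamma$ is
\[
\min\{1,\ P_j(y)(a+\lambda y)_+/\Gamma\}.
\]
This also holds for constant variables. If $\lambda>0$ and $a>0$, the second arguments of the minima sum to one over $y$, so the minimum can be dropped. Given $\Gamma$, the switching time of variable $i$ has density
\[
P_i(h_i)(h_i-\mu)\,\Gamma^{-1}\,\I\{a+\lambda h_i>0,\ a+\lambda l_i>0\}.
\]
Both a state probability and a move density thus contain $k$ factors $1/\Gamma$ once the minima are dropped. They cancel the power in the density $\Gamma^ke^{-\Gamma}/k!$, leaving $e^{-(a+\lambda\mu)}/k!$. The range of integration is $a>-\lambda\mu$. For $\lambda<0$, enlarge this range to $a>0$, and drop the minima and the condition on $l_i$, to obtain upper bounds. For $\lambda>0$, restrict the range to $a>0$ to obtain the same expressions as lower bounds. By (\ref{eq:C}), this proves (i) and (ii).

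\medskip\noindent\emph{Step 3: The time at which the path enters $A$.}
Run the block paths independently. The density of a move of the joint path is the density for the moving block times the state probabilities of the other blocks. Hence (i) and (ii) hold for the joint path, with $T$ and $M$ in place of $T_b$ and $M_b$.

The joint path is constant for all sufficiently negative $\lambda$. Suppose $s$ is its initial state with positive probability. By (i), $e^{-\lambda T}M(\lambda;s)$ stays bounded away from zero as $\lambda\to-\infty$. Then $I_0^-=\infty$ and $p(T)=1$, so $s\notin A$. Thus the path starts outside $A$, and by Step 1 it enters $A$ at most once.

Let $\mathcal E$ be the set of upward moves from the complement of $A$ into $A$, with densities $f_e$. Since the state at time zero has the law of the data,
\[
\sum_{e\in\mathcal E}\int_{-\infty}^0f_e=\Prb(A),\qquad \sum_{e\in\mathcal E}\int_0^Hf_e\le1-\Prb(A).
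\]
Each $e\in\mathcal E$ ends in a state at which $(1-\alpha)I_i^-\le\alpha I_i^+$ for every $i$. By (ii),
\[
(1-\alpha)\int_{-\infty}^0f_e\le\alpha\int_0^Hf_e .
\]
Summing over $\mathcal E$ gives $(1-\alpha)\Prb(A)\le\alpha\{1-\Prb(A)\}$, which is $\Prb(A)\le\alpha$.
\end{proof}

Leaving out one unit is exactly the correction that the classical discrete tests require.

\begin{proposition}[EPW Reproduces the Classical Exact Tests]
Suppose $H=\infty$, all values lie in $\{0,1\}$, and $j$ ones are observed.
\begin{enumerate}
\item[(a)] For blocks of type (K) with a common $\pi$ and an integer $t\ge j$, $\,p(t)=\Prb\{\mathrm{Bin}(t,\pi)\ge j\}$.
\item[(b)] For one stratum and an integer $t$ compatible with the data, $p(t)$ is the hypergeometric probability of drawing at least $j$ ones when the stratum contains $t$ ones.
\item[(c)] For one cell and $0<t<1$, $\,p(t)=\Prb\{\mathrm{Bin}(k,t)\ge j\}$.
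\end{enumerate}
\end{proposition}

\begin{proof}
If $j=0$, then $M\equiv1$ and $p(t)=1$. Otherwise, delete a unit $i$ with $y_i=1$, and put $a_0=a$ and $a_1=a+\lambda$ in (\ref{eq:S}) or (\ref{eq:C}). The integrand factorizes, so $B_i(t)=\Prb\{a_1<a_0\}$ for independent $a_0$ and $a_1$.

In (a) and (b), $a_1$ is the $j$th smallest of $t$ standard exponentials. In (a), $a_0=-\log(1-\pi)$. In (b), $a_0$ is the $(k-j+1)$th smallest of $N-t$ other standard exponentials, or $+\infty$ if there are too few. In (c), $ta_1\sim\mathrm{Gamma}(j,1)$ and $(1-t)a_0\sim\mathrm{Gamma}(k-j+1,1)$, so $B_i(t)=\Prb\{\mathrm{Beta}(j,k-j+1)<t\}$. These are the stated tail probabilities. Deleting nothing, or deleting a zero, makes $a_1$ stochastically larger and $a_0$ no larger, and so cannot give a larger value.
\end{proof}

\subsection{Geometric Weights in Place of Inverse Probability Weights}

When the probabilities are known, exact inference can also be done by simulating random weights.

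\begin{theorem}[Validity of Leave-One-Out Geometric Weights]
Suppose all blocks have type (K) and $H=\infty$. Let
\[
p_G(t)=\max_{i\in S\cup\{0\}}\Prb_G\Big\{\sum_{j\in S\setminus\{i\}}G_jy_j\le t\Big\}.
\]
Then $p_G(t)\ge p(t)$ for all $t$. Hence $\Prb\{p_G(T)\le\alpha\}\le\alpha$ for every $\alpha\in(0,1)$.
\end{theorem}

\begin{proof}
Dropping the indicator from $M^{(i)}$ can only raise $I_i^-$, and it leaves $I_i^+$ unchanged. Thus $B_i$ is at most the value of $B_0$ for the sample $S\setminus\{i\}$. It suffices to prove $B_0(t)\le\Prb_G\{Z\le t\}$ for every sample, where $Z=\sum_{j\in S}G_jy_j$.

Discard zero values. If none remain, both sides equal $\I\{t\ge0\}$. Otherwise, $M$ vanishes below $\lambda_0=\max_j\log(1-\pi_j)/y_j$, so $I_0^-$ is finite. If $t<\sum_{j\in S}y_j$, then $I_0^+=\infty$ and $B_0=0$. Assume therefore that $t\ge\sum_{j\in S}y_j$.

For $\lambda>\lambda_0$, let $\Prb_\lambda$ have density $M(\lambda)e^{-\lambda Z}$ with respect to $\Prb_G$. Under $\Prb_\lambda$, the $G_j$ are independent geometric variables with success probabilities $1-(1-\pi_j)e^{-\lambda y_j}$. So $g(\lambda)\equiv\Prb_\lambda\{Z\le t\}$ tends to zero as $\lambda\downarrow\lambda_0$ and to one as $\lambda\to\infty$.

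Under $\Prb_\lambda$, the variable $Z-\sum_{j\in S}y_j$ is compound Poisson with intensity $e^{-\lambda x}\nu(dx)$, where $\nu$ puts mass $(1-\pi_j)^l/l$ at $ly_j$ for each $j\in S$ and $l\ge1$. The Poisson covariance identity gives
\[
g'(\lambda)=-\mathrm{Cov}_\lambda(Z,\I\{Z\le t\})=\int x\,\Prb_\lambda\{Z\le t<Z+x\}\,e^{-\lambda x}\nu(dx)=e^{-\lambda t}M(\lambda)\,w(\lambda),
\]
where
\[
w(\lambda)=\int x\,\E_G\big[e^{-\lambda(Z+x-t)}\,\I\{Z\le t<Z+x\}\big]\,\nu(dx).
\]
The function $w$ is positive and nonincreasing. Integrating $g'$ on each side of zero gives $g(0)\ge w(0)I_0^-$ and $1-g(0)\le w(0)I_0^+$. Therefore $g(0)\ge B_0(t)$.
\end{proof}

\subsection{Finite-Sample Width and Large-Sample Equivalence}

The first width result holds for every dataset. It therefore applies when IPW has a non-normal limit or no limit at all.

\begin{theorem}[Width Under Arbitrary Overlap]\label{thm:width}
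Let $H=\infty$, and let $\hT_{(i)}$ and $\bV_{(i)}$ be computed with unit $i$ counted as unobserved. Then
\[
p(t)\le\max_{i\in S\cup\{0\}}\ \inf_{\lambda\ge0}\frac{e^{\lambda t}}{M^{(i)}(\lambda)},\qquad
\lT_\alpha\ge\min_{i\in S\cup\{0\}}\Big\{\hT_{(i)}-\sqrt{2\bV_{(i)}\log(1/\alpha)}\Big\}.
\]
In particular, if all blocks have type (K), then $\lT_\alpha\ge\hT-\omega-\{2\hV\log(1/\alpha)\}^{1/2}$.
\end{theorem}

\begin{proof}
Let $L(\lambda)=e^{-\lambda t}M^{(i)}(\lambda)$, and take any $\lambda>0$ with $L(\lambda)>1$. Log-concavity and $L(0)=1$ imply that $I_i^-<\infty$ and that $L(u)\le L(u+\lambda)/L(\lambda)$ for $u<0$. Integrating over $u<0$ gives $B_i\le1/L(\lambda)$, which proves the first claim.

The function $f(\lambda)=\log\{1+(e^{\lambda y}-1)/\pi\}$ satisfies
\begin{equation}\label{eq:f}
f(0)=0,\qquad f'(0)=\frac y\pi,\qquad f''(\lambda)=-\frac{y^2(1-\pi)e^{\lambda y}}{(e^{\lambda y}-1+\pi)^2}.
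\end{equation}
For $\lambda,y\ge0$, we have $f''\ge-y^2(1-\pi)/\pi^2$. This proves
\begin{equation}\label{eq:lower}
\log M_b(\lambda)\ge\lambda\hT_b-\lambda^2\bV_b/2\qquad(\lambda\ge0)
\end{equation}
for type (K). For a stratum with $k\ge2$, (\ref{eq:lower}) follows from Jensen's inequality, $\E[1/\Pi]=N/k$, and $\E[(1-\Pi)/\Pi^2]=Nm/\{k(k-1)\}$. For $k=1$, $M_b$ equals the factor of type (K) with $\pi=1/N$. Cells are handled in the same way, using $\log(1+u)\ge u-u^2/2$, $\E[1/\Gamma]=1/k$, and $\E[1/\Gamma^2]=1/\{k(k-1)\}$, with $M_b=1+\lambda y$ when $k=1$. Apply (\ref{eq:lower}) to the sample without unit $i$ and optimize over $\lambda$.
\end{proof}

The first inequality says that, apart from the deleted unit, EPW is at least as strong as the Markov bound from $M$ with $\lambda$ chosen after seeing the data. To sharpen $\sqrt{2\log(1/\alpha)}$ to $z_{1-\alpha}$ and $\bV$ to $\hV$, I use the following expansion. Note first that, with $m=\infty$ for a cell,
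\begin{equation}\label{eq:small}
\hV_b\le\bV_b\le2\omega_b^2\min\{k,m\}.
\end{equation}

\begin{lemma}[Quadratic Expansion]\label{lem:exp}
Consider a sequence of strata or cells with $k\ge2$, together with real numbers $\lambda$, such that $\varepsilon\equiv|\lambda|\omega_b\to0$ and $x\equiv\lambda^2\bV_b$ is bounded. Then
\[
\log M_b(\lambda)=\lambda\hT_b-\lambda^2\hV_b/2+o(x).
\]
If $k=1$, then $|\log M_b(\lambda)-\lambda\hT_b|\le x/2$ for every $\lambda$.
\end{lemma}

\begin{proof}
The quantities for a cell are the limits, as $N\to\infty$, of those for a stratum with observed values $y_j/N$. For $M_b$, this follows by rescaling $a$ in (\ref{eq:S}) and using dominated convergence. By a diagonal argument, it suffices to treat strata. I may also assume $x>0$.

Let $u_j=e^{-\lambda y_j}$ have sample mean $\bar u$, and put $d_j=u_j/\bar u-1$, so that $\sum_jd_j=0$. The substitution $q=(1-\Pi)\bar u$ gives
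\begin{equation}\label{eq:J}
M_b(\lambda)=e^{\lambda k\bar y}\,\bar u^{-m}J,\qquad J=\E\Big[\I\{q<\bar u\}\prod_{j\in S_b}(1-\rho d_j)_+\Big],
\end{equation}
where $q\sim\mathrm{Beta}(m,k+1)$ and $\rho=q/(1-q)$. If $k=1$, then $M_b=e^{\lambda\hT_b}\Prb\{q<\bar u\}$. This probability is one for $\lambda\le0$, and (\ref{eq:lower}) handles $\lambda>0$.

Now let $k\ge2$, $D=(k-1)s^2$, and $\eta=\exp(|\lambda|\max_jy_j)-1$. Then $|d_j|\le\eta$, and eventually $\eta\le2\varepsilon k/N$. Taylor expansion gives
\[
\log\bar u=-\lambda\bar y+\frac{\lambda^2D}{2k}\{1+O(\varepsilon)\},\qquad \|d\|^2=\lambda^2D\{1+O(\varepsilon)\}.
\]
For integers $l\le k$, $\E\rho^l=\prod_{h=0}^{l-1}(m+h)/(k-h)$. In particular, $mD/k+D\,\E\rho^2=\hV_b$. So it remains to prove
\begin{equation}\label{eq:goal}
\log J=-\tfrac12\|d\|^2\,\E\rho^2+o(x).
\end{equation}
On the event $\rho\eta<1$, the indicator in (\ref{eq:J}) equals one and every factor is positive. Passing to subsequences leaves two cases.

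\emph{Case 1: $x$ is bounded away from zero.} By (\ref{eq:small}), $k$ and $m$ tend to infinity. Hence $\rho^2/\E\rho^2\to1$ and $\rho\eta\to0$ in probability. The integrand of $J$ is therefore $\exp(-\|d\|^2\E\rho^2/2)+o_p(1)$. It lies in $[0,1]$ by the arithmetic--geometric mean inequality, and $\|d\|^2\E\rho^2=O(x)$ is bounded. Thus (\ref{eq:goal}) follows by bounded convergence.

\emph{Case 2: $x\to0$.} With $e_l$ the elementary symmetric polynomials in $d$,
\[
\E\prod_j(1-\rho d_j)=1-\tfrac12\|d\|^2\E\rho^2+\sum_{l=3}^k(-1)^le_l\,\E\rho^l .
\]
Since $\sum_jd_j=0$, we have $|\prod_j(1+zd_j)|\le\exp(|z|^2\|d\|^2/2)$ for complex $z$. Cauchy's estimate gives $|e_l|\le(e\|d\|^2/l)^{l/2}$. Also $m+h\le\min\{lm,N\}$ for $h<l$, and $\prod_{h<l}(k-h)\ge(k/e)^l$. Hence $\E\rho^l\le(e\sqrt{lmN}/k)^l$. The $l$th term is thus at most $(C\sqrt x)^l$ in absolute value for an absolute constant $C$, and the sum is $O(x^{3/2})$.

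Restoring the indicator and the positive parts changes the expectation by at most
\[
\E\big[(2\rho\eta)^k\,\I\{\rho\eta\ge1\}\big]\le2^k\eta^{k+1/2}\,\E\rho^{k+1/2}.
\]
The beta integral gives $\E\rho^{k+1/2}\le2\sqrt N\,\E\rho^k$. Moreover,
\[
\E\rho^k=\binom{N-1}{k-2}\E\rho^2\le(3eN/k)^{k-2}\,\E\rho^2,\qquad \eta^2\,\E\rho^2\le4x .
\]
The change is therefore $O\{x\sqrt{\varepsilon k}\,(12e\varepsilon)^{k-2}\}=o(x)$, uniformly in $k\ge2$. This proves (\ref{eq:goal}).
\end{proof}

\begin{theorem}[Equivalence to the Normal Bound]\label{thm:normal}
Consider a sequence of datasets with $\hV>0$ such that
\[
\omega^2=o(\hV),\qquad \bV=O(\hV),\qquad H^2\hV\to\infty .
\]
Suppose that the strata and cells with $k=1$ contribute $o(\hV)$ to $\bV$. Then
\[
\sup_t\Big|p(t)-\Phi\big((t-\hT)/\hV^{1/2}\big)\Big|\to0,\qquad
\lT_\alpha=\hT-\{z_{1-\alpha}+o(1)\}\hV^{1/2}.
\]
If the conditions hold in probability, so do the conclusions.
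\end{theorem}

\begin{proof}
Fix $z$ and $u$, and set $t=\hT+z\hV^{1/2}$ and $\lambda=u/\hV^{1/2}$. For type (K), (\ref{eq:f}) gives $\log M_b=\lambda\hT_b-\lambda^2\hV_b\{1+O(|\lambda|\omega)\}/2$. For the other types, use Lemma \ref{lem:exp}. Its error is uniform over blocks, since the lemma can be applied to the block with the largest relative error. Summing over blocks gives
\[
e^{-\lambda t}M(\lambda)\to\exp(-zu-u^2/2).
\]
By log-concavity, the convergence is locally uniform in $u$, and the functions eventually share an exponentially decreasing envelope. The integrals therefore converge, and $B_0(t)\to\Phi(z)$.

Next delete any sequence of observed units. A deletion changes $\hT$ by at most $\omega$, at most doubles $\omega$, and multiplies $\bV_b$ by at most six. If the affected block has type (K), or if $\min\{k,m\}$ stays bounded, its contribution to $\bV$ is $O(\omega^2)$ before and after the deletion, by (\ref{eq:small}). If $\min\{k,m\}\to\infty$, then $\hV_b$ becomes $\hV_b\{1+o(1)\}+O(\omega^2)$. So the reduced datasets satisfy the hypotheses, with $\hT$ changed by $o(\hV^{1/2})$ and $\hV$ changed by $o(\hV)$. Their values of $B_0(t)$ also tend to $\Phi(z)$.

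As noted earlier, $B_i$ is at most the value of $B_0$ for the dataset without $i$. Since $p\ge B_0$, it follows that $p(t)\to\Phi(z)$. Monotonicity of $p$ gives uniformity and the expansion of $\lT_\alpha$. The last statement follows by passing to almost surely convergent subsequences.
\end{proof}

The number of blocks is unrestricted. The theorem covers one large stratum as well as many strata with two observations each.

\section{Finite-Sample Inference on Average Effects of Multivalued Treatments}\label{sec:causal}

Let units $i=1,\dots,n$ have fixed stratum labels $X_i$, treatments $W_i$ in a finite set $\mathbb W$, potential outcomes $Y^*_{w,i}\in[0,1]$, and observed outcomes $Y_i=Y^*_{W_i,i}$. I first consider contrasts of conditional means.

\begin{assumption}[Unconfoundedness in Fine Strata]\label{as:strata}
The units are independent, $W_i$ is independent of $(Y^*_{w,i})_{w\in\mathbb W}$, and $\E[Y^*_{w,i}]=\mu_{w,X_i}$.
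\end{assumption}

The propensity scores are unknown and may be zero. Index the treatment--stratum pairs by $c=(w,x)$, and let $k_c$ be the number of units in pair $c$. The target is $\theta=\sum_c\kappa_c\mu_c$ for given coefficients, where pairs with $\kappa_c=0$ are omitted. This includes average effects in the whole sample and in any group of strata.

For a unit in pair $c$, put $y_i=\kappa_cY_i$ if $\kappa_c>0$ and $y_i=|\kappa_c|(1-Y_i)$ if $\kappa_c<0$. Treat the pairs as cells, take $H=\infty$,\footnote{Reflecting outcomes to keep them nonnegative is a standard device; see, e.g., Sandoval et al.\ (2026).} and define
\[
\theta_l=\lT_{\alpha/2}-\sum_{c:\,\kappa_c<0}|\kappa_c| .
\]
Let $\theta_u$ be the negative of the same quantity computed for $-\kappa$.

\begin{theorem}[Exact Intervals for Average Contrasts Without Overlap]
Under Assumption \ref{as:strata}, $\Prb\{\theta_l\le\theta\le\theta_u\mid W_1,\dots,W_n\}\ge1-\alpha$.

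Suppose further, along a sequence of assignments, that every $k_c\ge2$, that the outcome variances are bounded away from zero, and that $\max_c(\kappa_c/k_c)^2=o(\sum_c\kappa_c^2/k_c)$. Then the endpoints are
\[
\sum_c\kappa_c\bar Y_c\ \mp\ \{z_{1-\alpha/2}+o_p(1)\}\Big(\sum_c\kappa_c^2s_c^2/k_c\Big)^{1/2},
\]
where $\bar Y_c$ and $s_c^2$ are the sample mean and variance in pair $c$. In this case, the conditional coverage tends to $1-\alpha$.
\end{theorem}

\begin{proof}
Given the assignments, the pairs are independent blocks of type (C) with $T=\theta+\sum_{\kappa_c<0}|\kappa_c|$. Apply Theorem \ref{thm:main} to each endpoint.

Let $\Delta=\sum_c\kappa_c^2/k_c$. The conditional variance $V$ of $\hT$ is of exact order $\Delta$, and $\E\hV=V$. Since the outcomes are bounded, $\mathrm{Var}(s_c^2)=O(1/k_c)$. Thus $\mathrm{Var}(\hV)=O(\sum_c\kappa_c^4/k_c^3)=o(\Delta^2)$, and $\hV/V\to1$ in probability. Also $\bV\le2\Delta$ and $\omega^2=o(\Delta)$. Theorem \ref{thm:normal} gives the endpoints, and Lindeberg's theorem gives the limiting coverage.
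\end{proof}

\begin{remark}[Empty Cells]
An empty cell enters at its worst-case value. The two estimates around which $\theta_l$ and $\theta_u$ are built are then the endpoints of the unpooled unbiased set-estimator of Karapakula (2023, Theorem 5.2), summed over cells with coefficients $\kappa_c$. EPW thus supplies an exact confidence interval to accompany that estimator.
\end{remark}

I now hold the potential outcomes fixed and use only the randomness of the assignments.

\begin{assumption}[Design-Based Setting]\label{as:design}
The potential outcomes are constants, and the $W_i$ are independent. Their probabilities are either known and in $(0,1)$, or unknown and equal within each stratum.
\end{assumption}

Fix a treatment $w_i$ for each unit, and let $v_i\ge0$ be a known function of $Y^*_{w_i,i}$. The value $v_i$ is observed when $W_i=w_i$. If the probabilities are unknown, group the units by $(X_i,w_i)$ and condition on the numbers observed. This gives blocks of type (S).

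If $\pi_i=\Prb\{W_i=w_i\}$ is known, use blocks of type (K) with $y_i=v_i-\gamma_i$, and add $\sum_i\gamma_i$ back to $\hT$ and $\lT_\alpha$. Here the $\gamma_i$ are any fixed predictions capped at $-\log(1-\pi_i)/H$. Then $\hT$ is the augmented IPW estimator, and validity does not depend on the quality of the predictions.

In both cases, Theorems \ref{thm:main} and \ref{thm:normal} apply to $\sum_iv_i$. This covers arm means, subgroup means, and the value of a fixed treatment rule. For binary treatments, it also covers the total effect on the treated, which equals $\sum_iY_i-\sum_iY^*_{0,i}$ as in Rosenbaum (2001).

The sample average effect $\bar\tau=n^{-1}\sum_i(Y^*_{1,i}-Y^*_{0,i})$ of a binary treatment involves two dependent totals. Put $v_{1,i}=Y^*_{1,i}$ and $v_{0,i}=1-Y^*_{0,i}$. Let $w_i$ be the less likely treatment of unit $i$. If the probabilities are unknown, condition on the stratum counts and let $w_i$ be the less frequent treatment in the stratum. Break ties in any fixed way. Let $\lT$, $\hT$, and $\hV$ refer to $\sum_iv_{w_i,i}$, and let $\hT^\circ$ be the unadjusted weighted estimator of $\sum_iv_{1-w_i,i}$.

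\begin{theorem}[Design-Based Average Effects Under Limited Overlap]\label{thm:sate}
Under Assumption \ref{as:design}, for $0<\alpha'<\alpha<1$, the bound
\[
\tau_l=\frac1n\Big\{\lT_{\alpha-\alpha'}+\hT^\circ-\sqrt{2n\log(1/\alpha')}\Big\}-1
\]
satisfies $\Prb\{\tau_l\le\bar\tau\}\ge1-\alpha$. Suppose in addition that $\alpha'\to0$, and that $n\log(1/\alpha')=o(\hV)$ and the conditions of Theorem \ref{thm:normal} hold in probability. Then
\[
\tau_l=\frac{\hT+\hT^\circ}{n}-1-\{z_{1-\alpha}+o_p(1)\}\frac{\hV^{1/2}}{n}.
\]
\end{theorem}

\begin{proof}
The two totals add up to $n(\bar\tau+1)$. The estimator $\hT^\circ$ is a sum of at most $n$ terms in $[0,2]$. Hoeffding's (1963) exponential moment bound applies to independent terms and to sampling without replacement. It shows that $\hT^\circ$ exceeds its total by $\sqrt{2n\log(1/\alpha')}$ with probability at most $\alpha'$. Theorem \ref{thm:main} and a union bound give validity. The expansion follows from the uniform convergence in Theorem \ref{thm:normal}.
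\end{proof}

Exchanging the treatment labels gives an upper bound. The condition $\hV/n\to\infty$ describes overlap weak enough to make the standard error larger than order $n^{-1/2}$. In that regime, the second total has no first-order cost.

\begin{remark}[Partially Known Propensity Scores]
For type (K) with $H=\infty$, it is enough to know upper bounds on the $\pi_i$ and to use them in place of the true probabilities. By Step 1 of the proof of Theorem \ref{thm:main}, the rejection event is increasing in $S$, so lowering the true probabilities cannot make it more likely. No search over assignment models is needed.
\end{remark}

\begin{remark}[What Is Not Proved]
Under strong overlap, the design-based bound in Theorem \ref{thm:sate} is exact, but it does not attain Neyman's normal bound. When many blocks have a single observation, Theorems \ref{thm:main} and \ref{thm:width} apply but Theorem \ref{thm:normal} does not. Fixed-size designs with unequal probabilities inside a stratum are not covered. Finally, the two-sided causal intervals assume bounded outcomes, whereas the tests of Karapakula (2023) allow unbounded outcomes when effect heterogeneity is bounded.
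\end{remark}

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Altham, P.~M.~E. (1969). Exact Bayesian analysis of a $2\times2$ contingency table, and Fisher's ``exact'' significance test. \emph{JRSS B} 31.

Armstrong, T.~B. and M.~Koles\'ar (2021). Finite-sample optimal estimation and inference on average treatment effects under unconfoundedness. \emph{Econometrica} 89.

Bahadur, R.~R. and L.~J. Savage (1956). The nonexistence of certain statistical procedures in nonparametric problems. \emph{Annals of Mathematical Statistics} 27.

Basu, D. (1971). An essay on the logical foundations of survey sampling, part one. In \emph{Foundations of Statistical Inference}.

Caughey, D., A.~Dafoe, X.~Li, and L.~Miratrix (2021). Randomization inference beyond the sharp null. arXiv:2101.09195.

Gaffke, N. (2005). Three test statistics for a nonparametric one-sided hypothesis on the mean of a nonnegative variable. \emph{Mathematical Methods of Statistics} 14.

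Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{JASA} 58.

Horvitz, D.~G. and D.~J. Thompson (1952). A generalization of sampling without replacement from a finite universe. \emph{JASA} 47.

Karapakula, G. (2023). Stable probability weighting. arXiv:2301.05703.

Khan, S. and E.~Tamer (2010). Irregular identification, support conditions, and inverse weight estimation. \emph{Econometrica} 78.

Lee, S. and M.~Weidner (2021). Bounding treatment effects by pooling limited information across observations. arXiv:2111.05243.

Lo, A.~Y. (1988). A Bayesian bootstrap for a finite population. \emph{Annals of Statistics} 16.

Ma, X. and J.~Wang (2020). Robust inference using inverse probability weighting. \emph{JASA} 115.

Margulis, G.~A. (1974). Probabilistic characteristics of graphs with large connectivity. \emph{Problemy Peredachi Informatsii} 10.

Ming, J., A.~Ramdas, Y.~Shen, R.~Wang, and I.~Waudby-Smith (2026). A triply efficient finite-sample confidence interval for bounded means. arXiv:2607.18661.

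Mykland, P.~A. (1995). Dual likelihood. \emph{Annals of Statistics} 23.

\emph{Nonasymptotic confidence intervals for finite population means using spacings} (2026). arXiv:2612.27913.

Pitman, E.~J.~G. (1939). The estimation of the location and scale parameters of a continuous population of any given form. \emph{Biometrika} 30.

Pr\'ekopa, A. (1973). On logarithmic concave measures and functions. \emph{Acta Scientiarum Mathematicarum} 34.

Rigdon, J. and M.~G. Hudgens (2015). Randomization inference for treatment effects on a binary outcome. \emph{Statistics in Medicine} 34.

Romano, J.~P. and M.~Wolf (2000). Finite sample nonparametric inference and large sample efficiency. \emph{Annals of Statistics} 28.

Rosenbaum, P.~R. (2001). Effects attributable to treatment. \emph{Biometrika} 88.

Rothe, C. (2017). Robust confidence intervals for average treatment effects under limited overlap. \emph{Econometrica} 85.

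Russo, L. (1981). On the critical percolation probabilities. \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und Verwandte Gebiete} 56.

Sandoval, R.~J., S.~Balakrishnan, A.~Feller, M.~I. Jordan, and I.~Waudby-Smith (2026). On nonasymptotic confidence intervals for treatment effects in randomized experiments. arXiv:2601.11744.

Spertus, J.~V. and P.~B. Stark (2022). Sweeter than SUITE: Supermartingale stratified union-intersection tests of elections. In \emph{Electronic Voting (E-Vote-ID)}.

Sudijono, T., E.~Dobriban, and E.~Tchetgen Tchetgen (2026). On the validity of Fisher randomization tests under the weak null. arXiv:2611.24821.

Vlassis, N. and P.~S. Thomas (2026). An exact distribution-free test for means of nonnegative random variables. Preprint.

Waudby-Smith, I. and A.~Ramdas (2024). Estimating means of bounded random variables by betting. \emph{JRSS B} 86.

\endgroup
\end{document}
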